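# The Price of Batched Detector Access: Watermark Removal on Log-Concave Hosts, with Matching Defenses for Gaussian Hosts

Claude

*Autonomous unpublished manuscript*

## Abstract

A public watermark detector can limit how many times an attacker adapts more easily than how many queries it sends in parallel. We ask how much security such a limit can buy. Suppose a watermark is inserted with distortion ε, and the attacker may send r batches of Q queries. Put τ\* = ε²/(r³ ln Q).

For every known log-concave host distribution in dimension d, we give one attack that works against every embedder and every fixed detector with a small false positive rate. It needs Q to be at least a large polynomial in d and r, and r ≳ ln ln Q. Its distortion is O(√mmse(τ\*) + ε ln^{3/2}(r ln Q)), where mmse(τ) is the host's denoising error at noise variance τ. In particular, O(d^{1/3}) batches remove any such watermark at nearly its insertion distortion.

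For Gaussian hosts of any covariance, we construct a scheme that matches this bound up to a constant whenever the first term dominates. Its security is unconditional against attackers who see one watermarked sample. Assuming ideal pseudorandom codes and r ≥ d^{Ω(1)}, a stateless undetectable variant tolerates polynomially many samples, at a polylogarithmic loss.

## I. Introduction

Watermarks for AI-generated content can now be made undetectable [4], [7]. Undetectability does not prevent removal, however, since an attacker who locates the detector's decision boundary can cross it cheaply [3]. Lee and Chang [1] showed that a single batch of detector queries can expose a boundary hidden by a secret rotation. They proposed a defense against one batch, and argued that rate limits make long chains of dependent queries costly. They later handled fully adaptive queries with a detector that reconstructs the whole issued latent from a seed [2].

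That solution requires the watermark to determine the entire sample. A watermark added to existing content may change it only slightly, so the detector cannot reconstruct the content from a seed. For such watermarks the argument of [1] raises a basic question: *how much can any scheme gain from limiting the attacker to r batches?*

In this work we answer this question for Gaussian hosts, and prove the attack side for all log-concave hosts. The answer is easiest to state through the regeneration attack [5], which makes no queries. It adds noise of variance about $\epsilon^2$ and then denoises. We show that $r$ batches of size $Q$ let the attacker lower this variance to about

$$\tau_*=\frac{\epsilon^2}{r^3\ln Q}. \tag{1}$$

For the host $\mathcal N(0,\Sigma)$ with eigenvalues $\lambda_i$, the best removal radius of any scheme is

$$\Theta\Big(\sqrt{\textstyle\sum_i\min\{\lambda_i,\tau_*\}}\Big). \tag{2}$$

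This holds for large enough batches and $r\gtrsim\ln\ln Q$, as long as (2) exceeds $\epsilon$ by a polylogarithmic factor (Corollary 1). For the latent distribution $\mathcal N(0,I_d)$, it equals $\Theta(\min\{\sqrt d,\ \epsilon\sqrt{d/(r^3\ln Q)}\})$.

The main difficulty is the attack. The exponent 3 is familiar from accelerated convex optimization, but here the detector is an arbitrary Boolean function and the embedder may be nonlinear or cryptographic. The structure we use comes from the host. Along a reverse diffusion that ends at the watermarked sample, any watermark appears as an extra drift. For a log-concave host, this drift is a martingale up to a bounded linear term. An attacker can therefore track it with momentum, predict its own future path, and query the whole path in one batch.

Our contributions are as follows.

1. **A universal attack** for known log-concave hosts. It needs one watermarked sample and an upper bound on $\epsilon$, and nothing else about the scheme (Theorem 1).
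2. **A matching defense** for Gaussian hosts of any covariance, secure against unbounded attackers who see one sample (Theorem 2).
3. **An undetectable defense** for polynomially many samples, assuming ideal pseudorandom codes and $r\ge d^{\Omega(1)}$ (Theorem 3).

The results are asymptotic, and we report no experiments.

## II. Background

We write $|\cdot|$ for the Euclidean norm and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$. Algorithms use real arithmetic, as in [3].

### A. Hosts and Diffusion

Let $P$ have a log-concave density on $\mathbb R^d$. Examples are Gaussians, products of Laplace distributions, and uniform distributions on convex bodies. For $X\sim P$ and an independent $G\sim\mathcal N(0,I_d)$, we use the following notation.

| Notation | Description |
|---|---|
| $p_\tau$ | density of $X+\sqrt\tau G$ |
| $s_\tau$, $H_\tau$ | the score $\nabla\ln p_\tau$, and $-\nabla s_\tau$ |
| $\pi_{\tau,z}$ | law of $X$ given $X+\sqrt\tau G=z$ |
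| $\mu_\tau(z)$ | mean of $\pi_{\tau,z}$, equal to $z+\tau s_\tau(z)$ |
| $\operatorname{mmse}(\tau)$ | mean squared error of $\mu_\tau(X+\sqrt\tau G)$ as an estimate of $X$ |

Always $\operatorname{mmse}(\tau)\le d\tau$. For $\mathcal N(0,\Sigma)$ it equals $\sum_i\lambda_i\tau/(\lambda_i+\tau)$, which lies between $\frac12\sum_i\min\{\lambda_i,\tau\}$ and $\sum_i\min\{\lambda_i,\tau\}$.

The posterior $\pi_{\tau,z}$ is $(1/\tau)$-strongly log-concave. Its covariance is therefore at most $\tau I$, and it satisfies Talagrand's inequality $W_2^2(\cdot,\pi_{\tau,z})\le2\tau\,\mathrm{KL}(\cdot\|\pi_{\tau,z})$ [8]. The identity $\operatorname{mmse}'(\tau)=\tau^{-2}\mathbb E\operatorname{tr}(\operatorname{Cov}^2)$ for the posterior covariance [9] then gives $\operatorname{mmse}'(\tau)\le\operatorname{mmse}(\tau)/\tau$. Hence

$$\operatorname{mmse}(C\tau)\le C\operatorname{mmse}(\tau)\qquad(C\ge1). \tag{3}$$

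A *host model* evaluates $p_\tau$ and $s_\tau$ and samples from $\pi_{\tau,z}$. For Gaussians all three are explicit.

### B. Ideal Pseudorandom Codes

A pseudorandom code (PRC) of length $n$ is *ideal with radius* $1/5$ if its encoding and decoding oracles are computationally indistinguishable from the following pair. The encoder returns a fresh uniform string. The decoder returns the message of an issued string within Hamming distance $n/5$, or $\bot$ if there is none. Such codes exist with linear rate under subexponential LPN [6]. Only Theorem 3 uses them.

## III. Problem Setup

A scheme consists of a random key $k$, a randomized embedder, and a measurable detector $\mathcal O=\mathcal O_k:\mathbb R^d\to\{0,1\}$. The host $X\sim P$ is independent of $k$, and the embedder maps $(k,X)$ to $Y$. The detector is fixed by the key, so it records neither hosts nor queries.

The scheme has *insertion distortion* at most $\epsilon$ if $\mathbb E|Y-X|^2\le\epsilon^2$. Its *false positive rate* is $\alpha=\Pr[\mathcal O(X)=1]$. Both are averaged over the key. A generative scheme that samples from a keyed law $\mathcal D_k$ fits this definition when $\mathbb E_kW_2^2(\mathcal D_k,P)\le\epsilon^2$, by coupling its sample to a host.

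### A. Threat Model

The game $\mathrm{REM}(r,Q)$ with budget $\Delta$ is as follows.

1. The adversary receives $Y$.
2. It submits up to $r$ batches of at most $Q$ queries. Each batch may depend on the answers to earlier ones.
3. It outputs $Y'$, and wins if $\mathcal O(Y')=0$ and $|Y'-Y|\le\Delta$.

In the REM2 game of [1], there is one batch and the target arrives after it. Here the adversary holds the target first, as in [2].

## IV. Proposed Attack on Arbitrary Schemes

### A. The Algorithm

The attacker adds Brownian noise to $Y$ and replays the noise backwards. Without intervention the path returns to $Y$. The attacker steers it so as to keep small the quantity

$$f_\tau(z)=\Pr_{x\sim\pi_{\tau,z}}[\mathcal O(x)=1].$$

Choose the unit of length so that the last noise variance is 1. The parameters are a starting variance $\Gamma\ge2$, a radius $R\ge1$, and an accuracy $\delta\in(0,\frac12)$. Time $t$ runs from $0$ to $T=\Gamma-1$, and $\tau$ always denotes $\Gamma-t$. Define

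$$\ell=2+\ln\tau,\quad \gamma=\frac{\Gamma\ell^2}{\tau},\quad \nu=\max\{1,(\gamma/R^2)^{1/3}\},\quad \eta=\frac\gamma\tau,\quad \kappa=\frac\gamma\nu .$$

Both $\gamma$ and $\nu$ are nondecreasing in $t$, and

$$\eta,\kappa\le\gamma\le4\Gamma,\qquad \kappa\le R^2\nu^2,\qquad \eta=\kappa\nu/\tau. \tag{4}$$

Let $N=\lceil C_0d\Gamma^{13}/\delta^2\rceil$ for a large absolute constant $C_0$. Put $h=T/N$, $t_i=ih$, $\tau_i=\Gamma-t_i$ and $L=\lceil Ne^{2R^2}\rceil$.

**Algorithm 1: Remove($Y$)**

1. Draw a standard Brownian motion $\beta$ and set $W_t=Y+\beta_{\Gamma-t}$. Define
$$F_i(z)=z+hs_{\tau_i}(z)+\big(W_{t_{i+1}}-W_{t_i}-hs_{\tau_i}(W_{t_i})\big).$$
Set $Z_0=W_0$ and $m_0=0$.
2. For $i=0,\dots,N-1$:
   - **Query.** If $i=0$ or $|Z_{t_i}-\hat Z_i|>R\sqrt{\tau_i}$, start a new batch. Reset $\hat Z_i=Z_{t_i}$ and $\hat Z_{j+1}=F_j(\hat Z_j)-hm_{t_i}$ for $j\ge i$. For each $i\le j<N$, draw $L$ fresh points from $\pi_{\tau_j,\hat Z_j}$. Submit all these points together.
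   - **Estimate.** Let $g$ be the average, over the current batch's $L$ points $x$ for step $i$, of
$$\mathcal O(x)\,\frac{d\pi_{\tau_i,Z_{t_i}}}{d\pi_{\tau_i,\hat Z_i}}(x)\,\frac{x-\mu_{\tau_i}(Z_{t_i})}{\tau_i}.$$
   - **Steer.** On $[t_i,t_{i+1})$ put $g_t=g$ and $\dot m_t=\eta g_t$. Set
$$Z_{t_{i+1}}=F_i(Z_{t_i})-\int_{t_i}^{t_{i+1}}(m_t+\kappa g_t)\,dt.$$
3. Output $Y'\sim\pi_{1,Z_T}$.

The vector $g_t$ estimates $\nabla f_\tau(Z_t)$. The momentum $m_t$ is the attacker's estimate of the drift caused by the watermark.

### B. Analysis

Let $\mathcal F_t$ be generated by the key, the path $W_{[0,t]}$, and the random seeds used to draw query points. A batch uses future values of $W$, but the points for step $i$ depend only on $W_{[0,t_i]}$ and on $\mathcal F_0$. Thus $Z$, $m$ and $g$ are adapted.

The proof relies on five lemmas. Lemmas 1 and 2 describe the host and the watermark. Lemma 3 shows that an old batch stays useful near the predicted path. Lemma 4 bounds the total steering effort, and Lemma 5 charges new batches to that effort. Their proofs are in Appendix A.

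**Lemma 1 (Posterior Regularity).** *For all $\tau,z,z'$,*

$$0\preceq H_\tau\preceq I/\tau,\quad |\nabla f_\tau|\le\tau^{-1/2},\quad \|\nabla^2f_\tau\|_{\rm op}\le1/\tau,\quad W_2(\pi_{\tau,z},\pi_{\tau,z'})\le|z-z'|.$$

*In particular, $\mu_\tau$ and every $F_i$ are 1-Lipschitz.*

**Lemma 2 (Watermark Drift).** *There are an $\mathcal F_t$-Brownian motion $B$, an adapted process $v$, and a square-integrable martingale $M$ such that*

$$dW_t=(s_\tau(W_t)+v_t)\,dt+dB_t,\qquad dv_t=H_\tau(W_t)v_t\,dt+dM_t.$$

*Moreover, $\mathbb E|v_t|^2\le4\epsilon^2/\tau^2$ and $\mathbb Ef_\Gamma(W_0)\le\alpha+\epsilon/(2\sqrt\Gamma)$.*

**Lemma 3 (Sample Reuse).** *For every $i$, $\mathbb E|g_{t_i}-\nabla f_{\tau_i}(Z_{t_i})|^2\le d/N$.*

**Lemma 4 (Energy Inequality).** *If $\Gamma\ge40\epsilon^2/\delta^2$, then*

$$\Pr[\mathcal O(Y')=1]+\mathbb E\int_0^T\Big(\kappa|g_t|^2+\frac{|m_t|^2}{4\gamma}\Big)dt\le\alpha+\delta.$$

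**Lemma 5 (Batch Count).** *Under the same hypothesis, the expected number of batches is $O\big((\Gamma/R^2)^{1/3}+\ln\Gamma\big)$.*

**Theorem 1.** *For every $\delta\in(0,\frac12)$ there is a constant $C$ with the following property. Let $P$ have a log-concave density on $\mathbb R^d$, and let $\epsilon>0$, $Q\ge(2dr)^C$ and $r\ge C\ln\ln Q$. There is an adversary, depending only on $P,\epsilon,r,Q,\delta$, that wins $\mathrm{REM}(r,Q)$ with budget*

$$\Delta=C\Big(\sqrt{\operatorname{mmse}(\tau_*)}+\epsilon\ln^{3/2}(r\ln Q)\Big)$$

*with probability at least $1-\alpha-\delta$, against every scheme with insertion distortion at most $\epsilon$ and false positive rate $\alpha$. Given a host model, it runs in time polynomial in $Q$.*

*Proof.* We first bound the distortion of Algorithm 1 under the hypothesis of Lemma 4. Let $U=Z-W$. Since $W_{t_{i+1}}=F_i(W_{t_i})$ and $F_i$ is 1-Lipschitz,

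$$|U_{t_i}|\le\int_0^{t_i}(|m_t|+\kappa|g_t|)\,dt. \tag{5}$$

We have $\kappa\le\gamma$ and $\int_0^T\gamma\,dt\le\Gamma(2+\ln\Gamma)^3/3$. Cauchy–Schwarz and Lemma 4 therefore give $\|U_T\|_2=O(\sqrt\Gamma\ln^{3/2}\Gamma)$.

Condition on everything drawn before step 3, including $X$. Couple $Y'$ optimally with a sample $X'$ from $\pi_{1,X+\beta_1}$. Lemma 1 gives $\|Y'-X'\|_2\le\|U_T+Y-X\|_2$. Given $X+\beta_1$, the vectors $X$ and $X'$ are independent posterior samples, so $\mathbb E|X'-X|^2=2\operatorname{mmse}(1)$. Hence

$$\|Y'-Y\|_2\le\sqrt{2\operatorname{mmse}(1)}+2\epsilon+O(\sqrt\Gamma\ln^{3/2}\Gamma). \tag{6}$$

Now run the algorithm with accuracy $\delta_0=\delta/3$, with $R^2=\frac14\ln Q$, and with $\Gamma=c_1r^3R^2$. Take as the unit of length the number $\sigma$ defined by $\sigma^2=40\epsilon^2/(\delta_0^2\Gamma)$, so that Lemma 4 applies.

By Lemma 5, the expected number of batches is $O(c_1^{1/3}r+\ln r+\ln\ln Q)$. Choose $c_1$ small and then $C$ large. This expectation is then at most $\delta_0r$, and $\Gamma\ge2$. Each batch has at most $NL=O_\delta(d^2\Gamma^{26}\sqrt Q)\le Q$ queries. The adversary gives up if it needs more than $r$ batches, which has probability at most $\delta_0$.

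In the original units $\sigma^2=O_\delta(\tau_*)$ and $\sigma\sqrt\Gamma=O_\delta(\epsilon)$. By (3), (6) and Markov's inequality, the budget is exceeded with probability at most $\delta_0$. By Lemma 4, the output is accepted with probability at most $\alpha+\delta_0$. A union bound completes the proof. ∎

## V. Proposed Watermark Construction

The scheme of [1] uses a gap between two thresholds so that one test masks the other. We use a ladder of $2r$ thresholds and accept when *any* test passes. Each batch then uncovers at most one more test.

### A. Parameters

Let $P=\mathcal N(0,\Sigma)$. Put

$$J=2r,\quad n=\lceil1200J^2\ln Q\rceil,\quad D=Jn,\quad \sigma^2=\frac{\epsilon^2}{2D},\quad \theta_j=\frac15-\frac{j-1}{10J}\quad(1\le j\le J).$$

Obtain $\Sigma_0$ from $\Sigma$ by replacing each eigenvalue $\lambda_i$ with $\min\{\lambda_i,\sigma^2\}$, and let $\mathsf T=\operatorname{tr}\Sigma_0$. Since $\sigma^2\ge\tau_*/20000$,

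$$\mathsf T\ge\operatorname{mmse}(\tau_*)/20000. \tag{7}$$

For a cell width $\rho\in(0,1]$, define $\operatorname{bit}(x)=\lfloor x/\rho\rfloor\bmod2$, as in quantization index modulation [13]. For each offset $o\in\mathbb R$, let $\Pi_o$ be a coupling of a uniform bit $c$ and $\xi\sim\mathcal N(0,1)$ that minimizes $\Pr[\operatorname{bit}(o+\xi)\ne c]$.

### B. Watermark Scheme

**Algorithm 2: KeyGen.** Draw $A\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,2/\mathsf T)$ entries and rows $a_l$. Draw a uniform $c\in\{0,1\}^D$. Split the row indices into $J$ consecutive blocks of size $n$. Call $A$ *regular* if $S=A\Sigma_0A^\top\succeq I$.

**Algorithm 3: Embed($X$).** If $A$ is not regular, output $X$. Otherwise let $V=\Sigma_0A^\top S^{-1}$ and proceed as follows.

1. Sample a decomposition $X=X_0+V\xi$ from its conditional law given $X$, where $X_0\sim\mathcal N(0,\Sigma-VV^\top)$ and $\xi\sim\mathcal N(0,I_D)$ are independent.
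2. Put $o=AX_0$. Independently for each $l$, draw $\xi'_l$ from $\Pi_{o_l}$, conditioned on the uniform bit being $c_l$.
3. Output $Y=X_0+V\xi'$.

**Algorithm 4: Detect($q$).** Let $e_j(q)$ be the fraction of rows $l$ in block $j$ with $\operatorname{bit}(\langle a_l,q\rangle)\ne c_l$. Accept if $e_j(q)\le\theta_j$ for some $j$.

## VI. Security Analysis

### A. Information-Theoretic Security

Call row $l$ *fragile* if $\operatorname{bit}(\langle a_l,Y\rangle)\ne c_l$, or if $\langle a_l,Y\rangle$ is within $\rho/100$ of $\rho\mathbb Z$. Let $\mathcal O_j$ be the detector that tests only blocks $1,\dots,j$. In the *hybrid game*, batch $j$ is answered by $\mathcal O_j$, while the final output is still judged by $\mathcal O$.

The following lemmas are proved in Appendix B. They assume that $\mathsf T/\epsilon^2$ exceeds a large absolute constant.

**Lemma 6 (Embedding).** *The embedder is well defined, $\mathbb E|Y-X|^2\le\epsilon^2$, and $Y\sim P$ is independent of $A$. Except with probability $e^{-D}+e^{-D/2500}$, at most $D/40$ of the last $D/2$ rows are fragile.*

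**Lemma 7 (One Block per Batch).** *When run with the same randomness, the real and hybrid games differ with probability at most $rQJe^{-n/(200J^2)}$.*

**Lemma 8 (Unseen Blocks).** *In the hybrid game, an adversary with budget $\rho\sqrt{\mathsf T}/3000$ wins with probability at most $2e^{-D}+e^{-D/2500}$.*

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $P=\mathcal N(0,\Sigma)$, $Q\ge3$ and $1\le r\le Q$, and suppose $\operatorname{mmse}(\tau_*)\ge C\epsilon^2$. With $\rho=1$, the scheme above has insertion distortion at most $\epsilon$ and false positive rate at most $1/Q$. Its output has law $P$ when averaged over the key. Every adversary that sees only the target sample, even an unbounded one, wins $\mathrm{REM}(r,Q)$ with budget $c_0\sqrt{\operatorname{mmse}(\tau_*)}$ with probability at most $1/Q$.*

*Proof.* By (7) the lemmas apply. Lemma 6 gives the distortion and the output law. Since $c$ is uniform and independent of $(A,X)$, Hoeffding's inequality bounds the false positive rate by $Je^{-0.18n}\le1/Q$.

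We have $D\ge9600\ln Q$. By Lemmas 7 and 8, the winning probability with budget $\sqrt{\mathsf T}/3000$ is at most $2Q^{-3}+2e^{-D}+Q^{-3}\le1/Q$. Now use (7). ∎

**Corollary 1.** *Let $C$ be a large absolute constant, $P=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, $Q\ge(2dr)^C$ and $r\ge C\ln\ln Q$. Suppose that $\operatorname{mmse}(\tau_*)\ge C\epsilon^2\ln^3(r\ln Q)$. Consider schemes with insertion distortion at most $\epsilon$ and false positive rate at most $1/4$. The supremum of the budgets at which such a scheme keeps every winning probability in $\mathrm{REM}(r,Q)$ below $1/2$ is given by (2).*

*Proof.* Combine Theorem 2 with Theorem 1 at $\delta=1/4$. ∎

**Remark 1 (Tightness of $d^{1/3}$).** Let $Q$ be a large fixed power of $d$. Since $\operatorname{mmse}(\tau)\le d\tau$, Theorem 1 reaches distortion $O(\epsilon\ln^{3/2}d)$ in $O(d^{1/3})$ batches on every log-concave host. For $\mathcal N(0,I_d)$ and $\epsilon\le d^{1/2-\Omega(1)}$, Theorem 2 shows that distortion $\epsilon\operatorname{polylog}d$ can require $d^{1/3}/\operatorname{polylog}d$ batches.

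### B. Computational Security with Many Samples

**Theorem 3.** *Assume an ideal PRC with radius $1/5$, messages of at least $2\lambda$ bits, and length $\Theta(\lambda^b)$, where $\lambda$ is its security parameter and $b$ is a constant. There are constants $c_0,C>0$ with the following property. Let $P=\mathcal N(0,\Sigma)$, $r\ge d^{\Omega(1)}$ and $\tau=\epsilon^2/(r^3\ln^2d)$, and suppose $\operatorname{mmse}(\tau)\ge C\epsilon^2$. There is an efficient stateless scheme with negligible false positive rate and insertion distortion at most $\epsilon$ such that:*

1. *polynomially many watermarked samples are computationally indistinguishable from independent samples of $P$;*
2. *a polynomial-time adversary with these samples and $r$ batches removes the watermark from the target within distortion $c_0\sqrt{\operatorname{mmse}(\tau)}/\ln d$ with only negligible probability.*

*Proof.* Use Section V with $\ln Q=\ln^2d$ and $\rho=1/\ln d$. Enlarge $n$ by at most a constant factor to a length of the PRC, and take $\sigma^2=\epsilon^2/(4D)$. This changes only the constant in (7). The hypothesis implies $r^3\le d$, so $\lambda$ and $d$ are polynomially related.

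Keep $A$ as a long-term key. For each sample and each block $j$, draw a fresh $\lambda$-bit nonce $z$. Use the PRC encoding of $(j,z)$ as that block's codeword, with encoding coins derived from $(j,z)$ by a pseudorandom function. The detector decodes each block $j$. If the result has the form $(j,z)$, it re-encodes and applies the threshold $\theta_j$. This re-encoding step is taken from [6], and is also used in [2]. Finally, let the embedder output $X$ whenever $|Y-X|>\epsilon$, which enforces the distortion bound.

Replace the pseudorandom function by a random one. Nonces are distinct except with negligible probability, so all encodings use fresh coins. Next let the detector look up issued codewords instead of re-encoding, and ignore messages that were never issued. The experiment now uses the PRC only through its two oracles. It can observe whether an unissued message is ever decoded, and this never happens with the ideal oracles. Hence both the lookup and the switch to ideal oracles have negligible effect.

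In the ideal experiment the codewords are independent and uniform. Except with negligible probability they are pairwise more than $2n/5$ apart. The detector then accepts exactly when Algorithm 4 accepts for some issued sample. With no issued samples it always rejects, which bounds the false positive rate.

By the proof of Lemma 6, the samples are independent, have law $P$, and are independent of $A$, apart from the distortion cutoff. That cutoff applies only if $|\xi'-\xi|^2>4D$, which has probability $e^{-\Omega(D)}$. This proves item 1.

By (10) in Appendix B, an embedding error has negligible probability when $\rho=1/\ln d$. We may therefore take the codeword of each sample $Y_i$ to be $\operatorname{bit}(AY_i)$. The proof of Lemma 7 applies with a further union bound over samples, giving error $\operatorname{poly}(d)e^{-6\ln^2d}$. In the hybrid game the output is independent of the last $D/2$ rows, so the proof of Lemma 8 applies too. This proves item 2. ∎

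## VII. Discussion

**Rate limits.** For a white host, in the range of Corollary 1, doubling the number of batches divides the best removal radius by about $2^{3/2}$ once that radius is below $\sqrt d$. Squaring the batch size divides it by only about $\sqrt2$. This supports the emphasis of [1] on sequential dependence, and also shows that its benefit runs out at about $d^{1/3}$ batches.

**Full-strength watermarks.** When $\epsilon$ is comparable to the size of the host, Theorem 1 gives nothing beyond drawing a fresh sample. It therefore does not contradict [1] or [2].

**Limitations.** Our batch size is a polynomial of high degree, which we have not optimized. The attack assumes an exact model of a log-concave host. Diffusion latents meet this assumption, but natural images in pixel space do not. The defenses assume that the attacker never sees the unwatermarked hosts. We do not know whether the factor $\ln^{3/2}(r\ln Q)$ is necessary, or whether Theorem 1 is tight for each non-Gaussian host.

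## VIII. Related Works

### A. Watermarking and Its Attacks

Undetectable watermarks from PRCs are due to Christ and Gunn [7] and, for images, to Gunn, Zhao and Song [4]. Security with a decoding oracle was developed in [6] and [2]. Sensitivity attacks [18], [19] use detector queries to estimate the local boundary, and their analysis depends on its shape. Regeneration [5] applies to arbitrary low-distortion schemes but uses no queries. We know of no published bound on the number of batches that covers arbitrary embedders and detectors.

### B. Concentration of Measure and Parallel Optimization

Steering a conditional acceptance probability is the method of computational concentration of measure [20], [21]. Beigi et al. [22] treat the Gaussian Euclidean case. These algorithms proceed one coordinate at a time, starting from a sample of the reference distribution.

Our ladder adapts Nemirovski's lower bound for parallel convex optimization [14]. The corresponding upper bounds use acceleration [15], [16], and reweighting old queries within a ball is due to Carmon et al. [17]. Those results need a convex objective, whereas Lemma 4 makes no assumption on the detector.

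The description of a change of measure by a drift goes back to Föllmer [10]. Our potential function follows the Lyapunov design of adaptive controllers [23]. Replaying recorded diffusion noise is also used in image editing [24].

## IX. Conclusion

On a known log-concave host, $r$ large batches reduce the cost of removal to that of regeneration at noise variance $\epsilon^2/(r^3\ln Q)$, plus nearly the insertion distortion. On Gaussian hosts, a ladder of thresholds shows that the first term cannot be improved when it dominates.

## X. Ethics Considerations

The attack could inform attempts to strip provenance marks. We tested no deployed system, and the proved query counts are impractical. The bounds tell providers what a limit on adaptivity can guarantee, and we give a defense that attains this guarantee.

## Appendix A. Deferred Proofs from Section IV

### Proof of Lemma 1

For fixed $\tau$, the posteriors form an exponential family with natural parameter $z/\tau$. Its log-partition function is

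$$\Lambda(\theta)=\ln\int e^{\langle\theta,x\rangle-|x|^2/(2\tau)}\,dP(x),\qquad \nabla^2\Lambda=\operatorname{Cov}\preceq\tau I.$$

With expectations taken under $\pi_{\tau,z}$, differentiation in $z$ gives

$$\nabla\mu=\frac{\operatorname{Cov}}\tau,\qquad H=\frac{I-\nabla\mu}\tau,\qquad \nabla f=\frac{\mathbb E[\mathcal O(x)(x-\mu)]}\tau,$$

$$\nabla^2f=\frac{\mathbb E[(\mathcal O(x)-f)(x-\mu)(x-\mu)^\top]}{\tau^2}.$$

The first three bounds follow from $\operatorname{Cov}\preceq\tau I$. The same bound gives $\mathrm{KL}(\pi_{\tau,z}\|\pi_{\tau,z'})\le|z-z'|^2/(2\tau)$, and Talagrand's inequality gives the fourth. Finally, $F_i$ has Jacobian $I-hH_{\tau_i}$, and $h\le1\le\tau_i$. ∎

### Itô Identities

Both $p_\tau$ and $f_\tau p_\tau$ solve the heat equation. Hence $\partial_\tau f=\frac12\Delta f+\langle s,\nabla f\rangle$ and $\partial_\tau s=\frac12\Delta s-Hs$. Suppose a process satisfies $dZ=(s_\tau(Z)+b)\,dt+dB$. Since $d\tau=-dt$, Itô's formula gives

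$$\begin{aligned}
df_\tau(Z)&=\langle\nabla f,\ b\,dt+dB\rangle,\\
ds_\tau(Z)&=-H\,(b\,dt+dB),\\
d\nabla f_\tau(Z)&=H\nabla f\,dt+\nabla^2f\,(b\,dt+dB).
\end{aligned}\tag{8}$$

### Proof of Lemma 2

Continue $W$ down to $\tau=1/2$. Let $q_\tau$ be the density of $Y+\beta_\tau$ given the key. By the Markov property,

$$\nabla\ln q_\tau(W_t)=\mathbb E[-\beta_\tau/\tau\mid\mathcal F_t].$$

As $\tau$ decreases, $\beta_\tau/\tau$ is a martingale in the larger filtration that also contains $Y$. The left side is therefore a square-integrable $\mathcal F_t$-martingale. Time reversal [10] gives $dW_t=\nabla\ln q_\tau(W_t)\,dt+dB_t$.

Put $v_t=\nabla\ln q_\tau(W_t)-s_\tau(W_t)$. The second identity in (8), with $b=v$, yields $dv=Hv\,dt+dM$. Since $H\succeq0$, the function $\mathbb E|v_t|^2$ is nondecreasing in $t$.

Let $K(\tau)=\mathbb E_k\mathrm{KL}(q_\tau\|p_\tau)$. Convexity of relative entropy, applied to the coupling $(X,Y)$, gives $K(\tau)\le\epsilon^2/(2\tau)$. The relative de Bruijn identity [10], [11] states that $K'(\tau)=-\frac12\mathbb E|v_t|^2$. Integrating over $[\tau/2,\tau]$ and using monotonicity,

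$$\frac\tau2\,\mathbb E|v_t|^2\le2K(\tau/2)\le\frac{2\epsilon^2}\tau.$$

If $W_0$ had law $p_\Gamma$ independently of the key, then $\mathbb Ef_\Gamma(W_0)$ would equal $\alpha$. Pinsker's inequality bounds the difference by $\sqrt{K(\Gamma)/2}\le\epsilon/(2\sqrt\Gamma)$. ∎

### Proof of Lemma 3

Condition on the key, on $W$, and on all points used at earlier steps. This fixes the current batch, $z=Z_{t_i}$ and $\hat z=\hat Z_i$, with $|z-\hat z|^2\le R^2\tau$. That batch's points for step $i$ have not yet been used, so they are independent samples of $\pi_{\tau,\hat z}$. By the formula for $\nabla f$, each summand is unbiased.

Write $\theta=z/\tau$ and $\hat\theta=\hat z/\tau$. Then

$$\Big(\frac{d\pi_{\tau,z}}{d\pi_{\tau,\hat z}}\Big)^2d\pi_{\tau,\hat z}=e^{\Lambda(2\theta-\hat\theta)-2\Lambda(\theta)+\Lambda(\hat\theta)}\,d\pi_{\tau,2z-\hat z}.$$

The exponent is at most $\tau|\theta-\hat\theta|^2\le R^2$. Under $\pi_{\tau,2z-\hat z}$, the mean of $|x-\mu_\tau(z)|^2$ is at most $d\tau+|z-\hat z|^2$. A summand thus has second moment at most $e^{R^2}(d+R^2)/\tau\le de^{2R^2}$. Averaging $L$ summands proves the claim. ∎

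### Proof of Lemma 4

Extend $U=Z-W$ between grid points by

$$\dot U_t=s_{\tau_i}(Z_{t_i})-s_{\tau_i}(W_{t_i})-m_t-\kappa g_t .$$

This agrees with the algorithm at grid points. Then $dZ=(s_\tau(Z)+b)\,dt+dB$, where $b=v-m-\kappa g+\chi$ and

$$\chi_t=[s_{\tau_i}(Z_{t_i})-s_\tau(Z_t)]-[s_{\tau_i}(W_{t_i})-s_\tau(W_t)].$$

Put $\zeta_t=\nabla f_\tau(Z_t)-g_t$ and

$$\operatorname{err}(t)=\mathbb E\langle\zeta,v-m-\kappa g\rangle+\mathbb E\langle\nabla f_\tau(Z),\chi\rangle.$$

*Step 1: the error is small.* Lemmas 1 and 3 give $\|g_t\|_2\le2$. By (4) and Lemma 2, both $\|m\|_2$ and $\|v-m-\kappa g\|_2$ are $O(\Gamma^2)$. By (5), $\|U\|_2=O(\Gamma^3)$ at grid points, and hence at all times. Since $s_\tau$ is 1-Lipschitz, $|\chi_t|\le|U_{t_i}|+|U_t|$. Thus $\|b\|_2=O(\Gamma^3)$.

Now apply (8) to $Z$ and $W$ over one step, using Lemma 1. The increments of $s_\tau(Z)$, $s_\tau(W)$ and $\nabla f_\tau(Z)$ have $L^2$ norm $O(\Gamma^3h+\sqrt{dh})$. With Lemma 3 and $1/N\le h\le1$, we get $\|\chi\|_2+\|\zeta\|_2=O(\Gamma^3\sqrt{dh})$. Therefore

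$$\int_0^T|\operatorname{err}(t)|\,dt=O(\Gamma^6\sqrt{dh})\le\delta/2$$

when $C_0$ is large.

*Step 2: the potential.* Define

$$\psi(t)=\mathbb E\big[|m|^2-2\langle m,v\rangle\big],\qquad \Phi(t)=\mathbb Ef_\tau(Z_t)+\frac{\psi(t)}{2\eta}.$$

The process $m$ is adapted with $\dot m=\eta g$. Hence (8) and Lemma 2 give, for almost every $t$,

$$\begin{aligned}
\frac d{dt}\mathbb Ef_\tau(Z_t)&=\mathbb E\langle g,v-m\rangle-\kappa\mathbb E|g|^2+\operatorname{err},\\
\frac{\psi'}{2\eta}&=-\mathbb E\langle g,v-m\rangle-\frac1\eta\mathbb E\langle m,H_\tau(W)v\rangle .
\end{aligned}$$

The terms $\mathbb E\langle g,v-m\rangle$ cancel in the sum. This cancellation is why the shape of the detector does not matter.

We also have $\frac d{dt}\frac1{2\eta}=-\frac{1-1/\ell}\gamma$, with $\frac12\le1-1/\ell\le1$, and $\|H_\tau\|_{\rm op}/\eta\le1/\gamma$. Consequently

$$\begin{aligned}
\Phi'&\le-\kappa\mathbb E|g|^2-\frac{\mathbb E|m|^2}{2\gamma}+\frac{3\,\mathbb E|m||v|}\gamma+\operatorname{err}\\
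&\le-\kappa\mathbb E|g|^2-\frac{\mathbb E|m|^2}{4\gamma}+\frac{9\,\mathbb E|v|^2}\gamma+\operatorname{err}.
\end{aligned}\tag{9}$$

*Step 3: integration.* By Lemma 2,

$$\int_0^T\frac{\mathbb E|v|^2}\gamma\,dt\le\frac{4\epsilon^2}\Gamma\int_1^\infty\frac{d\tau}{\tau\ell^2}=\frac{2\epsilon^2}\Gamma.$$

At the start, $\Phi(0)\le\alpha+\epsilon/(2\sqrt\Gamma)$. At the end, $\psi(T)\ge-\mathbb E|v_T|^2\ge-4\epsilon^2$ and $\eta=4\Gamma$, so

$$\Phi(T)\ge\Pr[\mathcal O(Y')=1]-\frac{\epsilon^2}{2\Gamma}.$$

Integrating (9) bounds the left side of the lemma by

$$\alpha+\frac\epsilon{2\sqrt\Gamma}+\frac{19\epsilon^2}\Gamma+\frac\delta2\le\alpha+\delta.\qquad∎$$

### Proof of Lemma 5

Let $\nu_*=\max\{1,(4\Gamma/R^2)^{1/3}\}$ be the largest value of $\nu$. Give each time interval the *weight* $\int(\nu/\tau)\,dt$. The total weight is at most

$$\ln\Gamma+(\Gamma/R^2)^{1/3}\int_1^\infty\ell^{2/3}\tau^{-4/3}\,d\tau=O(\ln\Gamma+\nu_*).$$

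This bounds the number of intervals between consecutive batches whose weight exceeds 1.

Let $a<a'$ be consecutive batch times whose interval has weight at most 1, and put $\tau'=\Gamma-a'$. At time $a'$ the prediction error exceeds $R\sqrt{\tau'}$. Since every $F_i$ is 1-Lipschitz,

$$R\sqrt{\tau'}<\int_a^{a'}\big(|m_t-m_a|+\kappa|g_t|\big)dt\le\int_a^{a'}\big((a'-t)\eta+\kappa\big)|g_t|\,dt.$$

The function $\nu/\tau$ is nondecreasing in $t$, so $(a'-t)\nu/\tau\le1$. By (4), $(a'-t)\eta\le\kappa$.

Since $\nu\ge1$, we have $\int_a^{a'}dt/\tau\le1$, so $\tau\le e\tau'$ on the interval. Using (4) again,

$$\int_a^{a'}\kappa\,dt\le R^2\nu_*\int_a^{a'}\nu\,dt\le eR^2\nu_*\tau'.$$

Cauchy–Schwarz now gives

$$R^2\tau'<4eR^2\nu_*\tau'\int_a^{a'}\kappa|g_t|^2\,dt.$$

Each such interval therefore contributes more than $1/(11\nu_*)$ to $\int_0^T\kappa|g|^2\,dt$. By Lemma 4 this integral has expectation at most 2, so the expected number of such intervals is at most $22\nu_*$. ∎

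## Appendix B. Deferred Proofs from Section VI

### Proof of Lemma 6

*Regularity.* For a unit vector $x$, the quantity $x^\top Sx$ is distributed as $\frac2{\mathsf T}\sum_i\min\{\lambda_i,\sigma^2\}G_i^2$. By Bernstein's inequality it is within $1/2$ of 2, except with probability $2e^{-c'\mathsf T/\sigma^2}$ for an absolute constant $c'>0$. A union bound over a $1/4$-net of size $9^D$ gives $\|S-2I\|_{\rm op}\le1$. Since $\mathsf T/\sigma^2=2D\mathsf T/\epsilon^2$, the failure probability is at most $e^{-D}$.

*Distribution and distortion.* For regular $A$ we have $AV=I$ and $V^\top V\preceq\sigma^2S^{-1}\preceq\sigma^2I$. Also,

$$VV^\top\preceq\Sigma_0A^\top S^{-1}A\Sigma_0\preceq\Sigma_0\preceq\Sigma,$$

because $\Sigma_0^{1/2}A^\top S^{-1}A\Sigma_0^{1/2}$ is an orthogonal projection. So the decomposition in step 1 exists.

The string $c$ is uniform and independent of $(A,X_0,\xi)$. Given these variables, $\xi'$ is therefore standard Gaussian. Hence $Y\sim P$ given $A$, and $\mathbb E|Y-X|^2\le2D\sigma^2=\epsilon^2$. Both statements are immediate when $A$ is not regular.

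*Fragile rows.* For regular $A$ we have $AY=o+\xi'$. The Fourier series of the square wave gives, for every $o$,

$$\Pr_{\Pi_o}[\operatorname{bit}(o+\xi)\ne c]\le\frac2\pi\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2/(2\rho^2)}}j\le e^{-\pi^2/(2\rho^2)}<0.008. \tag{10}$$

The density of $(o+\xi)/\rho$ modulo 1 is at most $1+2\sum_{j\ge1}e^{-2\pi^2j^2}<1.01$. Given $(A,X_0)$, the rows are thus fragile independently, each with probability at most $0.03$. By Hoeffding's inequality, more than a $0.05$ fraction of $D/2$ rows are fragile with probability at most $e^{-D/2500}$. ∎

### Proof of Lemma 7

The embedder treats all rows symmetrically. The joint law of $Y$ and the pairs $(a_l,c_l)$ is therefore invariant under permutations of the pairs.

In the hybrid game, batch $j$ is determined by $Y$, the adversary's coins, and the pairs in blocks $1,\dots,j-1$. Condition on these, and fix a query $q$ of batch $j$. The remaining pairs are exchangeable. Condition further on the fraction $\bar e$ of them that mismatch at $q$. Each remaining block is then a sample without replacement. By Hoeffding's inequality [12], each of the events

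$$e_j(q)\ge\bar e+\frac1{20J},\qquad e_{j'}(q)\le\bar e-\frac1{20J}\quad(j'>j)$$

has probability at most $e^{-n/(200J^2)}$.

If $\mathcal O(q)\ne\mathcal O_j(q)$, then $e_j(q)>\theta_j$ and $e_{j'}(q)\le\theta_{j'}\le\theta_j-\frac1{10J}$ for some $j'>j$. One of the above events must then occur. A union bound over the at most $J$ events and the $rQ$ queries bounds the probability that any hybrid answer differs from $\mathcal O$. If none differs, the two games coincide. ∎

### Proof of Lemma 8

Let $A'$ consist of the last $D/2$ rows of $A$. In the hybrid game, $u=Y'-Y$ is a function of $c$, $Y$, the adversary's coins, and the first $D/2$ rows.

Substitute a fixed string for $c$ in this function. By Lemma 6, the resulting vector $u$ is independent of $A'$. Given $u$, the quantity $|A'u|^2$ is then $2|u|^2/\mathsf T$ times a chi-squared variable with $D/2$ degrees of freedom. That variable exceeds $8D$ with probability at most $2^{D/4}e^{-2D}$. A union bound over the $2^D$ strings shows that the actual output satisfies

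$$|A'u|^2\le16D|u|^2/\mathsf T$$

except with probability $e^{-D}$.

Suppose this holds and $|u|\le\rho\sqrt{\mathsf T}/3000$. Then fewer than $D/40$ rows of $A'$ have $|\langle a_l,u\rangle|\ge\rho/100$. Any other row that mismatches at $Y'$ is fragile. Outside the exceptional event of Lemma 6, at most $D/20$ rows of $A'$ therefore mismatch.

The last $r$ blocks thus have average mismatch fraction at most $1/10$. Every threshold $\theta_j$ exceeds $1/10$, so one of these blocks accepts $Y'$. ∎
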